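# Pricing Bermudan options on uniformly elliptic diffusions – A quasi-polynomial number of paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamdi and Marcus proposed to regularize the Longstaff-Schwartz regression with the partial differential equation of the model, and left open whether this can escape the curse of dimensionality. We answer the question in terms of the number of simulated paths. The model is any known $d$-dimensional diffusion whose ellipticity ratio and Lipschitz constants (in Hilbert-Schmidt norm for the volatility) are bounded independently of $d$. The exercise dates are fixed, and the payoffs are bounded and measurable.

One basis of $(2d)^{O(\log(1/\varepsilon))}$ functions approximates the continuation values of all contracts within $\varepsilon$ in $L^2$. A grid-free Tikhonov estimator has pricing error $O(M^{-c/\log 2d})$ from $M$ paths per date, for every smoothing parameter between $M^{-1/2}$ and $M^{1/2}$. Among methods that see the payoff only along independent paths, the worst-case number of paths for a small error $\varepsilon=e^{-m}$ is $(2+d/m)^{\Theta(m)}$. If the coefficients are unknown, the worst-case convergence exponent of an exercise rule is at most $3/(d-1)$. The estimator is explicit in the Black-Scholes model. For other models, the cost of computing its kernel is not bounded here.

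**Keywords:** Optimal stopping, regularization, curse of dimensionality, conditional expectations, hypercontractivity, Bermudan options.

## 1 Introduction

Regression on simulated paths is the standard way to price a Bermudan contract on many assets [14]. Its weak point is the basis, which has to be chosen for each contract. Hamdi and Marcus [11] tried to remove this choice. Every continuation value solves the backward Kolmogorov equation, so they penalized the least-squares fit by a finite difference residual of that equation. They proved consistency, and found in one-asset examples that the price is insensitive to the smoothing parameter. Since their penalty needs a grid, the high-dimensional problem remained open. Behind it lies a basic question: how much does the equation reduce the regression problem when the dimension $d$ is large?

The available bounds do not answer this. The general error estimates for regression [7, 19] have exponents of order $1/d$ at fixed smoothness. Belomestny, Kaledin and Schoenmakers [2] use the transition density to obtain a dimension-free power of the accuracy $\varepsilon$, but their cost bound has a factor $c^d\log^{d+2}(1/\varepsilon)$. The theories of PDE-penalized regression [6] and of low-rank estimation of transition operators [13] treat $d$ as fixed. Low-rank kernel methods are applied to American options in [17].

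Bounds with mild growth in $d$ are known under other hypotheses. Gonon [10] obtains neural networks of polynomial size when the payoff and dynamics are themselves close to small networks. Bizeul and Klartag [3] study the learning of Lipschitz functions under Gaussian and log-concave laws. Nested simulation [9] avoids regression by evaluating the payoff on branched paths.

This paper treats all uniformly elliptic diffusions with dimension-free Lipschitz and ellipticity constants, and all bounded measurable payoffs. For fixed exercise dates, the main result is that the singular values of the conditional expectation operator satisfy

$$\lambda_n\le (2/n)^{c/\log 2d},$$

with $c>0$ independent of $d$ (Theorem 1). Imposing the backward and forward equations alternately, about $\log d$ times, turns this into an estimator with pricing error $O(M^{-c/\log 2d})$ (Theorem 2). The resulting number of paths is optimal up to a constant factor in its logarithm, among methods that see the payoff only along independent paths (Theorem 3). Without the coefficients, the exponent for exercise rules is at most $3/(d-1)$ (Proposition 1). In this sense the equation improves the exponent from $1/d$ to $1/\log d$.

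For Brownian motion the singular value bound is the classical count of Hermite polynomials. Its closest general predecessors are the trace estimates of Wang and of Milman [15, Section 5] for stationary reversible diffusions, which assume a curvature bound and hypercontractivity. The last step of our proof follows their argument. The main new step is to prove dimension-free hypercontractivity for a non-stationary, non-reversible diffusion with merely Lipschitz volatility (Proposition 2). Hypercontractivity is known for state-independent volatility, see for instance [1], and for invariant measures after a long time [18]. Our proof uses Wang's coupling [18] and the Boué-Dupuis formula [5], in the manner of Borell [4] and Lehec [12], together with a comparison of control costs over several time scales.

The results count paths and basis functions. The kernel of the estimator depends only on the model and the dates, but outside explicit models we give no efficient way to compute it.

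Section 2 fixes the setting. Section 3 describes the pricing algorithm and shows what is lost without the equation. Section 4 proves the upper bounds. Section 5 treats the Black-Scholes model and proves optimality, and Section 6 discusses the results.

## 2 Preliminaries

Let $W$ be a $d$-dimensional Brownian motion under the pricing measure, with its augmented filtration $(\mathcal F_r)$. Time is scaled to $[0,1]$.

### 2.1 Asset dynamics

The state, typically the vector of log-prices, solves

$$dX_r=b(r,X_r)\,dr+\sigma(r,X_r)\,dW_r,\qquad X_0=x_0\in\mathbb R^d .$$

The coefficients are Borel and Lipschitz in $x$, uniformly in $r$, and $b(\cdot,0)$ is bounded. Only the following two constants, $L\ge0$ and $\kappa\ge1$, enter the estimates. Throughout the paper we assume

$$2\langle x-y,b(r,x)-b(r,y)\rangle+\|\sigma(r,x)-\sigma(r,y)\|_{HS}^2\le L|x-y|^2,\tag{A1}$$

$$I\le\sigma\sigma^T\le\kappa I.\tag{A2}$$

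Any positive lower ellipticity bound can be normalized to $1$ by scaling the state. The class includes local volatility models whose volatilities are Lipschitz in the log-price and bounded above and away from zero, with a well-conditioned correlation matrix.

Let $\mu_r$ be the law of $X_r$, and put

$$K=L+1,\qquad \eta=\frac1{4\kappa Ke^K},\qquad \gamma=\frac{\log 4\kappa}{\log(1+\eta)} .$$

### 2.2 Stopping times

The exercise dates are $0<t_1<\dots<t_N\le1$, with $N\ge2$. A contract is a family of Borel discounted payoffs $\Phi_k:\mathbb R^d\to[0,1]$. Its Snell envelope is given by $V_N=\Phi_N$ and

$$V_k=\max(\Phi_k,C_k),\qquad C_k(x)=\mathbb E[V_{k+1}(X_{t_{k+1}})\mid X_{t_k}=x].$$

The price is $V_0=\mathbb EV_1(X_{t_1})$, and it is attained by the first date $\tau^*$ at which $V_k=\Phi_k$. The *loss* of an exercise rule $\tau$ is $V_0-\mathbb E\Phi_\tau(X_{t_\tau})$.

### 2.3 Differential operators

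For $s<t$ write $\Delta=t-s$ and

$$Ph(x)=\mathbb E[h(X_t)\mid X_s=x],\qquad P^*f(y)=\mathbb E[f(X_s)\mid X_t=y].$$

The operator $P:L^2(\mu_t)\to L^2(\mu_s)$ solves the backward equation $(\mathcal A+\partial_r)v=0$ with terminal value $h$, where $\mathcal A$ is the generator. Its adjoint $P^*$ solves the forward equation, which carries the measure $f\mu_s$ to $(P^*f)\mu_t$. Norms of functions are taken with respect to these marginal laws.

A *control* is a progressively measurable $\mathbb R^d$-valued process $u$ with finite cost $\mathcal E_u(s,t)=\mathbb E\int_s^t|u_r|^2dr$. Let $X^u$ solve the state equation with $dW_r+u_r\,dr$ in place of $dW_r$. The Boué-Dupuis formula [5], applied to the strong solution, states that

$$\log\mathbb Ee^{F(X)}=\sup_u\Big\{\mathbb EF(X^u)-\tfrac12\mathcal E_u(0,t)\Big\}\tag{1}$$

for every bounded Borel functional $F$ of the path on $[0,t]$. The same holds from any initial time and point.

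## 3 Pricing

We use the Longstaff-Schwartz recursion with a fresh batch of paths at each date. Suppose that $\hat f_{k+1},\dots,\hat f_{N-1}$ have been computed. They define the rule which exercises at the first $i>k$ with $\Phi_i\ge\hat f_i$, and otherwise at $N$.

Simulate $M$ new paths. Let $x_j$ be the state of path $j$ at $t_k$, and let $y_j$ be the payoff that the rule collects on it. Estimate the regression function from these pairs, and call the result $\hat f_k$. When all dates have been treated, let $\hat V$ be the average payoff of the complete rule on one more batch. In total $NM$ paths are used.

Let $U_k$ be the value function of the computed rule from date $k$ on, and let $P_k$ be the operator $P$ from $t_{k+1}$ to $t_k$. Given the batches for later dates, the regression function at date $k$ is exactly $P_kU_{k+1}$. The following estimate is standard.

**Lemma 1.** *The loss of the computed rule is at most $\sum_{k<N}\|\hat f_k-P_kU_{k+1}\|_1$.*

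**Proof.** The function $U_k$ equals $\Phi_k$ where $\Phi_k\ge\hat f_k$, and $P_kU_{k+1}$ elsewhere. Hence

$$U_k\ge\max(\Phi_k,P_kU_{k+1})-|\hat f_k-P_kU_{k+1}|.$$

It follows that $V_k-U_k\le P_k(V_{k+1}-U_{k+1})+|\hat f_k-P_kU_{k+1}|$. Integrate and sum over $k$. □

Define $M^*(\varepsilon,d)$ as the least number of paths with the following property. For every $d$-dimensional model satisfying (A1) and (A2), some procedure achieves $\mathbb E|\hat V-V_0|\le\varepsilon$ for all contracts. The procedure receives that many independent paths and the payoff values along them. It may be randomized and may use the model freely, but it has no other access to the payoffs.

### 3.1 Regression without the equation

Regression on a fixed basis, a generic kernel or a neural network uses the model only through the paths. All such methods suffer from the curse of dimensionality, even for one known contract.

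**Proposition 1.** *Let $d\ge2$, $N=2$, $t_1=1/2$ and $t_2=1$. There are a contract and an absolute constant $c>0$ with the following property. Every procedure that builds an exercise rule from $M\ge1$ continuously observed paths, without knowing $b$, has expected loss at least*

$$c\,d^{-4}M^{-3/(d-1)}$$

*in some model with $\sigma=I$ and $L=1$.*

**Proof.** We use the usual device of independent bumps. Write $X=(Z,Y)\in\mathbb R^{d-1}\times\mathbb R$, with $X_0=0$. Let $\Psi$ be the standard normal distribution function, and take $\Phi_1=\Psi(\sqrt2y)$ and $\Phi_2=1_{\{y>0\}}$. Put

$$q=\tfrac1{12}M^{-1/(d-1)},\qquad a=\frac q{32d},\qquad\delta=\frac{a^2}{100d}.$$

Divide $\mathbb R^{d-1}$ into lattice cubes $Q$ of side $q$, with independent uniform signs $\theta_Q$. On $Q$ set $\zeta(z)=\theta_Q\min(a,\operatorname{dist}(z,\partial Q))$. Let $Z$ have no drift, and let $Y$ have drift $\zeta(Z_r)$ during $[\frac12,\frac12+\delta]$ and none otherwise. Since $\zeta$ is 1-Lipschitz, (A1) holds with $L=1$.

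The continuation value is $C_1(z,y)=\mathbb E\Psi(\sqrt2(y+H))$, where $H$ is the integrated drift and $|H|\le a\delta$. Suppose that $z\in Q$, $\operatorname{dist}(z,\partial Q)\ge2a$ and $|y|\le\frac12$. By Doob's inequality, $H=\theta_Qa\delta$ with probability at least $0.99$. The derivative of $\Psi(\sqrt2\,\cdot)$ lies in $[0.2,0.6]$ on $[-1,1]$. Therefore

$$\theta_Q(C_1-\Phi_1)(z,y)\ge(0.99\cdot0.2-0.01\cdot0.6)a\delta\ge a\delta/6.\tag{2}$$

Now apply the rule to a new path. Each coordinate of its $Z_{1/2}$ has a unimodal density bounded by $1$. It is thus within $2a$ of $q\mathbb Z$ with probability at most $4a(1/q+1)\le1/(4d)$.

During $[\frac12,\frac12+\delta]$, each coordinate of $Z$ has expected range at most $2\sqrt\delta\le q$. A training path therefore meets at most $3^{d-1}$ cubes on average. The cube of the new path is met by some training path with probability at most $M(3q)^{d-1}\le\frac14$. Independently, $|Y_{1/2}|\le\frac12$ with probability at least $\frac12$.

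So with probability at least $\frac14$, inequality (2) applies and no training path has met $Q$. This event does not depend on the signs, and on it the decision does not depend on $\theta_Q$. The decision is then wrong with probability $\frac12$. The loss averaged over the signs is at least $a\delta/48$, which is the stated bound. □

## 4 Nonparametric estimation

The equation says that the regression function is $Pg$ for some $g$ with $\|g\|_2\le1$. We first bound the size of this set, and then construct the estimator.

### 4.1 The size of the solution space

The first lemma gives the effect of switching a control off, and the cost of catching up afterwards. The drift in part (b) is adapted from [18].

**Lemma 2.** *Let $U$ solve the controlled equation on $[s,t]\subset[0,1]$, with control $u$ and a square integrable $\mathcal F_s$-measurable initial value.*

*(a) The uncontrolled solution $Z$ with $Z_s=U_s$ satisfies $\mathbb E|U_t-Z_t|^2\le\kappa e^K\Delta\,\mathcal E_u(s,t)$.*

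*(b) For any square integrable $\mathcal F_s$-measurable $Z_s$, there is a control $w$ whose solution satisfies $Z_t=U_t$ almost surely and*

$$\mathcal E_w(s,t)\le2\kappa\,\mathcal E_u(s,t)+\frac{2K}\Delta\,\mathbb E|U_s-Z_s|^2 .$$

**Proof.** Put $\xi=U-Z$. In (a), Itô's formula shows that the drift of $|\xi|^2$ is at most

$$L|\xi|^2+2\sqrt\kappa\,|\xi||u|\le(L+1/\Delta)|\xi|^2+\kappa\Delta|u|^2.$$

Gronwall's inequality gives the claim.

For (b), solve on $[s,t)$

$$dZ=b(r,Z)\,dr+\sigma(r,Z)\,dW+\Big(\sigma(r,U)u+\frac{K\xi}{t-r}\Big)dr .$$

By (A1), the drift of $|\xi_r|^2/(t-r)$ is at most

$$(L+1-2K)\frac{|\xi_r|^2}{(t-r)^2}=-K\frac{|\xi_r|^2}{(t-r)^2}.$$

Localization and monotone convergence give

$$K\,\mathbb E\int_s^t\frac{|\xi_r|^2}{(t-r)^2}\,dr\le\frac{\mathbb E|\xi_s|^2}\Delta.\tag{3}$$

The process $Z$ is the solution with control $w=\sigma(r,Z)^{-1}\big(\sigma(r,U)u+K\xi/(t-r)\big)$. By (A2),

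$$|w|^2\le2\kappa|u|^2+2K^2|\xi|^2/(t-r)^2,$$

so (3) gives the cost bound. Since the cost is finite, $Z$ extends continuously to $t$. The integral in (3) is finite almost surely, which forces $\xi_t=0$. □

The next result is the main step. Its proof shows that a control which spends almost nothing after time $s$ can be replaced by a cheaper one with the same endpoint.

**Proposition 2.** *Let $0<s<t\le1$. There is $\rho\in(0,1)$ with $1-\rho\ge\Delta^\gamma/(4\kappa)$ such that, for all Borel $f,g\ge0$,*

$$\mathbb E[f(X_s)g(X_t)]\le\|f\|_{1+\rho}\|g\|_{1+\rho}.\tag{4}$$

*Consequently $P$ and $P^*$ are contractions from $L^p$ to $L^{p/\rho}$ for every $p\ge2$.*

**Proof.** Let $J=\lceil\log(t/\Delta)/\log(1+\eta)\rceil$ and $\rho=1-(4\kappa)^{-J}$. This $\rho$ satisfies the stated bound. Put

$$r_i=\max\big(0,\,t-(1+\eta)^i\Delta\big),\qquad 0\le i\le J.$$

Then $r_0=s$, $r_J=0$ and $r_{i-1}-r_i\le\eta(t-r_{i-1})$.

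Fix a control $u$ and write $E_i=\mathcal E_u(r_i,t)$. For $1\le i\le J$, define a control $w^i$ as follows. It equals $u$ up to $r_i$ and vanishes on $[r_i,r_{i-1}]$. On $[r_{i-1},t]$ it catches up with $X^u$ as in Lemma 2(b). Thus $X^{w^i}_t=X^u_t$. Since $2K\kappa e^K\eta=\frac12$, the two parts of Lemma 2 give

$$\mathcal E_{w^i}(0,t)\le(E_J-E_i)+2\kappa E_{i-1}+\tfrac12(E_i-E_{i-1})\le E_J-\tfrac12(E_i-4\kappa E_{i-1}).$$

Let $w$ be the cheapest of $u,w^1,\dots,w^J$, and let $S=E_J-\mathcal E_w(0,t)\ge0$ be its saving. Then $E_i-4\kappa E_{i-1}\le2S$ for every $i$. Multiply by $(4\kappa)^{-i}$ and sum. The left side telescopes, and

$$(4\kappa)^{-J}E_J-E_0\le\tfrac23S\le S .$$

Hence $\mathcal E_w(0,t)\le\rho E_J+E_0$. Adding $\mathcal E_u(0,s)=E_J-E_0$, we obtain

$$\mathcal E_u(0,s)+\mathcal E_w(0,t)\le(1+\rho)\,\mathcal E_u(0,t),\qquad X_t^w=X_t^u.\tag{5}$$

Let $\varphi,\psi$ be bounded Borel functions. Apply (1) to $\varphi(X_s)$ with control $u$, and to $\psi(X_t)$ with control $w$. By (5),

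$$\mathbb E[\varphi(X^u_s)+\psi(X^u_t)]-\frac{1+\rho}2\,\mathcal E_u(0,t)\le\log\mathbb Ee^{\varphi(X_s)}+\log\mathbb Ee^{\psi(X_t)}.$$

Divide by $1+\rho$ and take the supremum over $u$. By (1), this is (4) for $f=e^{\varphi/(1+\rho)}$ and $g=e^{\psi/(1+\rho)}$. General $f,g$ follow by truncation.

By duality, $P$ and $P^*$ are contractions from $L^{1+\rho}$ to $L^{(1+\rho)/\rho}$. For $p\ge2$, apply this to $|h|^{p/(1+\rho)}$ and use Jensen's inequality. □

Two further estimates are needed. The first is a form of Wang's Harnack inequality [18], and the second is where the dimension enters.

**Lemma 3.** *(a) For $p\ge2\kappa$, Borel $f\ge0$ and all $x,y$,*

$$(Pf(x))^p\le P(f^p)(y)\,e^{K|x-y|^2/\Delta}.$$

*(b) Let $X'$ be an independent copy of $X$, let $0\le\theta\le1$, and put $a=\theta e^{-K}/(4\kappa)$. Then $\mathbb Ee^{a|X_s-X_s'|^2}\le e^{\theta d/2}$.*

**Proof.** (a) Start $U$ at $x$ and $Z$ at $y$ in Lemma 2(b). For bounded $\varphi$, formula (1) gives

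$$\mathbb E\varphi(U_t)=\mathbb E\varphi(Z_t)\le\log Pe^\varphi(y)+\kappa\,\mathcal E_u(s,t)+K|x-y|^2/\Delta .$$

Move the cost to the left, divide by $2\kappa$ and take the supremum over $u$. This proves the case $p=2\kappa$ for $f=e^{\varphi/2\kappa}$, and hence for all $f$. For larger $p$, apply that case to $f^{p/2\kappa}$ and use Jensen's inequality.

(b) Put $\xi=X-X'$. The process $|\xi|^2$ has drift at most $L|\xi|^2+2\kappa d$, and its quadratic variation has rate at most $8\kappa|\xi|^2$. Let $a_r=ae^{K(s-r)}\le\theta/(4\kappa)$. Then $a_r'+La_r+4\kappa a_r^2\le0$. By Itô's formula,

$$\exp\Big(a_r|\xi_r|^2-2\kappa d\int_0^ra_v\,dv\Big)$$

is a supermartingale on $[0,s]$ starting at $1$. Evaluate it at $s$. □

For $m\ge1$ define

$$\ell(m)=4+8\kappa\Delta^{-\gamma}\log\frac{1+d/m}{\eta\Delta}.\tag{6}$$

**Theorem 1.** *Assume (A1) and (A2), and let $0<s<t\le1$. The operator $P$ is compact, and its singular values $\lambda_1\ge\lambda_2\ge\cdots$ satisfy*

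$$\sum_n\lambda_n^\ell\le e^{m/2}\qquad\text{whenever }m\ge1\text{ and }\ell\ge\ell(m).\tag{7}$$

*In particular $\lambda_n\le(2/n)^{1/\ell(1)}$. Moreover, for $\varepsilon=e^{-m}$ there is a subspace of $L^2(\mu_s)$ of dimension at most*

$$e^{m(\ell(m)+1/2)}\le(2+d/m)^{Cm},\qquad C=C(L,\kappa,\Delta),$$

*whose distance from $Pg$ is at most $\varepsilon\|g\|_2$ for every $g\in L^2(\mu_t)$.*

**Proof.** Let $j$ be the least integer with $\theta:=\rho^j/(\eta\Delta)\le(1+d/m)^{-1}$. The bound on $1-\rho$ gives $2j+2\le\ell(m)$.

Let $B=P^*PP^*\cdots$ have $j$ factors, and put $A=PB$, so that $AA^*=(PP^*)^{j+1}$. By Proposition 2, $B$ is a contraction from $L^2$ to $L^p(\mu_t)$, where $p=2\rho^{-j}\ge2/\eta\ge2\kappa$.

In Lemma 3(a), move the exponential to the left and integrate over $y$ with respect to $\mu_s$. By Jensen's inequality,

$$(P|f|(x))^p\le\|f\|_p^p\exp\Big(\frac K\Delta\int|x-y|^2\mu_s(dy)\Big).$$

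Taking $f=Bh$ gives, for every $x$,

$$|Ah(x)|^2\le\|h\|_2^2\int e^{a|x-y|^2}\mu_s(dy),\qquad a=\frac{2K}{p\Delta}=\frac{\theta e^{-K}}{4\kappa}.\tag{8}$$

Thus $h\mapsto Ah(x)$ is a bounded functional. The integral of its squared norm over $x$ is $\|A\|_{HS}^2$. Lemma 3(b) now yields

$$\operatorname{tr}(PP^*)^{j+1}=\|A\|_{HS}^2\le e^{\theta d/2}\le e^{m/2}.$$

Hence $P$ is compact, and (7) follows because $\lambda_n\le1$.

The bound on $\lambda_n$ is the case $m=1$. By (7), at most $\varepsilon^{-\ell(m)}e^{m/2}$ singular values exceed $\varepsilon$. The corresponding singular functions span the required subspace. □

### 4.2 Choosing $\hat f$

Let $A_\ell=PP^*P\cdots$ have $\ell$ factors. For data $(x_j,y_j)_{j\le M}$ and $\alpha>0$, define

$$\hat h=\arg\min_h\ \sum_{j=1}^M\big(y_j-A_\ell h(x_j)\big)^2+\alpha\|h\|_2^2,\tag{9}$$

and let $\hat f$ be $A_\ell\hat h$ truncated to $[0,1]$.

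For $\ell=1$, this is least squares over exact solutions of the backward equation, with a Tikhonov penalty on the terminal value. It is a grid-free counterpart of the proposal in [11]. For larger $\ell$, the backward and forward equations are imposed in turn.

If $\ell\ge\ell(m)$ for some $m\ge 1$, then (8) shows that $A_\ell h(x)=\langle a_x,h\rangle$ with $\int\|a_x\|^2d\mu_s<\infty$. The function $\Gamma(x,x')=\langle a_x,a_{x'}\rangle$ is the kernel of $(PP^*)^\ell$ with respect to $\mu_s$. The normal equations give

$$A_\ell\hat h=\sum_jc_j\Gamma(\cdot,x_j),\qquad c=\big([\Gamma(x_i,x_j)]+\alpha I\big)^{-1}y.\tag{10}$$

The kernel may be unbounded. A leave-one-out argument in the style of [8, 16] avoids any need to bound it.

**Proposition 3.** *Let $\ell$ be as above. Let the pairs $(x_j,y_j)$ be i.i.d., with $x_j\sim\mu_s$, $y_j\in[0,1]$ and regression function $f=Pg$, where $\|g\|_2\le1$. Then*

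$$\mathbb E\|\hat f-f\|_2^2\le\Big(\frac\alpha M\Big)^{1/\ell}+\frac1{\sqrt{\alpha M}}\sum_n\lambda_n^\ell .$$

**Proof.** Take $M+1$ pairs, and put $A=A_\ell$ and $\nu=\alpha/(M+1)$. Define

$$T=\sum_ja_{x_j}\otimes a_{x_j},\qquad H_j=\langle a_{x_j},(T+\alpha)^{-1}a_{x_j}\rangle\in[0,1).$$

Let $e_j$ be the residuals of the untruncated fit to all $M+1$ pairs. By the Sherman-Morrison formula, the fit that omits pair $j$ has residual $e_j/(1-H_j)$ at that pair. After truncation of the fit, this residual $z_j$ satisfies $|z_j|\le1$ and $(1-H_j)|z_j|\le|e_j|$. Hence $z_j^2\le e_j^2+2H_j$. By minimality of the full fit, for any fixed $h$,

$$\sum_jz_j^2\le\sum_j(y_j-Ah(x_j))^2+\alpha\|h\|_2^2+2\operatorname{tr}\big(T(T+\alpha)^{-1}\big).$$

We have $\mathbb ET=(M+1)A^*A$, and $x\mapsto x/(x+\alpha)$ is concave. Compute the trace in an eigenbasis of $A^*A$, and apply Jensen's inequality to each diagonal entry and then to the expectation. Dividing by $M+1$ and subtracting $\mathbb E(y_1-f(x_1))^2$ gives

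$$\mathbb E\|\hat f-f\|_2^2\le\inf_h\big\{\|Ah-f\|_2^2+\nu\|h\|_2^2\big\}+\frac2{M+1}\sum_n\frac{\lambda_n^{2\ell}}{\lambda_n^{2\ell}+\nu}.$$

The infimum equals $\nu\langle f,(AA^*+\nu)^{-1}f\rangle$. Since $f=Pg$, it is at most

$$\sup_{\lambda>0}\frac{\nu\lambda^2}{\lambda^{2\ell}+\nu}\le\nu^{1/\ell}.$$

Each term of the last sum is at most $\lambda_n^\ell/(2\sqrt\nu)$, and the result follows. □

**Theorem 2.** *Assume (A1) and (A2), and take $\Delta=\min_k(t_{k+1}-t_k)$ in (6). Use (9) in the algorithm of Section 3. The following bounds hold for every contract with payoffs in $[0,1]$, both for the expected loss of the rule and for $\mathbb E|\hat V-V_0|$.*

*(a) If $\ell=\lceil\ell(1)\rceil$ and $M^{-1/2}\le\alpha\le M^{1/2}$, both are at most*

$$2NM^{-1/(4\ell)}\le2NM^{-c/\log 2d},\qquad c=c(L,\kappa,\Delta)>0.$$

*(b) Let $\varepsilon=e^{-m}$ with $m\ge1$. If $\ell=\lceil\ell(m)\rceil$, $\alpha=1$ and $M\ge(2N/\varepsilon)^{2\ell}$, both are at most $\varepsilon$.*

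**Proof.** At date $k$, condition on the batches for later dates and apply Proposition 3 with $g=U_{k+1}$. Note that $\ell\ge4$. By (7), the mean squared error in case (a) is at most

$$M^{-1/(2\ell)}+2M^{-1/4}\le3M^{-1/(2\ell)}.$$

In case (b) it is at most

$$M^{-1/\ell}+(\varepsilon M)^{-1/2}\le2(\varepsilon/2N)^2.$$

By Lemma 1, the expected loss is at most $N-1$ times the square root of the relevant bound. The final average adds at most $1/(2\sqrt M)$ to the error of the price. □

Thus the robustness in $\alpha$ that was observed in [11] is a theorem for the present estimator. In particular, $\alpha=1$ works for all contracts and dimensions.

### 4.3 Many exercise dates

The exponents above deteriorate as the dates move closer together. Section 5.2 shows that this is unavoidable for measurable payoffs. For Lipschitz payoffs and fixed accuracy, Theorem 1 gives a bound that is quasi-polynomial in both $d$ and $N$. It uses a search over rules in place of (9).

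**Corollary 1.** *Assume (A1) and (A2), let the dates be arbitrary, and let $0<\varepsilon\le\frac12$. For contracts with 1-Lipschitz payoffs in $[0,1]$, a rule with expected loss at most $7\varepsilon$ can be selected from $M$ paths, where*

$$\log M\le\big(\varepsilon^{-1}\log(N/\varepsilon)\big)^{C}\log 2d,\qquad C=C(L,\kappa).$$

**Proof.** If $\xi$ is the difference of two solutions with the same noise, then $e^{-Lr}|\xi_r|^2$ is a supermartingale. By optional stopping, each $C_k$ is $e^{L/2}$-Lipschitz. Fix $k<N$, and put

$$f=C_k,\qquad t=t_k,\qquad s=(t-\delta)^+,\qquad\delta=\frac{\varepsilon^2}{2\kappa e^{2K}\log(2N/\varepsilon)}.$$

For real $v$, formula (1) and Lemma 2(a) give

$$\log Pe^{vf}-vPf\le\sup_{E\ge0}\big\{|v|\sqrt{\kappa e^{2K}\delta E}-E/2\big\}=v^2\kappa e^{2K}\delta/2.$$

So $f(X_t)-Pf(X_s)$ is sub-Gaussian with variance parameter $\kappa e^{2K}\delta$. By Jensen's inequality, so is its conditional expectation given $X_t$. Hence

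$$\mu_t(|f-P^*Pf|>\varepsilon)\le\varepsilon/N.$$

Put $\varepsilon'=\varepsilon^{3/2}N^{-1/2}$. The image of the unit ball under $P^*$ has an $\varepsilon'$-net $F_k$ in $L^2(\mu_t)$ with at most $(5/\varepsilon')^n$ elements, where $n$ counts the singular values above $\varepsilon'/2$. If $s=0$ then $n=1$, and otherwise Theorem 1 bounds $n$, with $\Delta=\delta$. The net does not depend on the contract. By Chebyshev's inequality, some $f_k\in F_k$ satisfies $\mu_t(|C_k-f_k|>2\varepsilon)\le2\varepsilon/N$.

Let $\tau$ be the first $k<N$ with $\Phi_k\ge f_k-2\varepsilon$, or $N$ if there is none. With probability at least $1-2\varepsilon$, we have $|C_k-f_k|\le2\varepsilon$ along the path at all these dates. On that event $\tau\le\tau^*$ and $V_\tau\le\Phi_\tau+4\varepsilon$. The Snell envelope is a martingale up to $\tau^*$, so

$$V_0=\mathbb EV_{\tau\wedge\tau^*}\le\mathbb E\Phi_\tau+6\varepsilon.$$

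There are at most $R=\prod_k|F_k|$ rules of this form. Select the one with the largest average payoff on $M=\lceil\varepsilon^{-2}\log 2R\rceil$ paths. By Hoeffding's maximal inequality, this adds at most $\varepsilon$ to the expected loss. The bound on $n$ gives the stated bound on $M$. □

## 5 Examples

In the Black-Scholes model with any correlation matrix, the log-prices at each date are an affine function of a standard Brownian motion. Since the payoffs need only be measurable, we take $X=W$. Then (A1) and (A2) hold with $L=0$ and $\kappa=1$.

### 5.1 The Black-Scholes kernel

The singular functions of $P$ are Hermite polynomials, and those of degree $j$ have singular value $(s/t)^{j/2}$. There are $\binom{d+j}j$ of degree at most $j$. So the dimension bound in Theorem 1 is sharp, for small $\varepsilon$, up to the constant in the exponent.

With $\omega=(s/t)^\ell$, Mehler's formula gives, for every $\ell\ge1$,

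$$\Gamma(x,y)=(1-\omega^2)^{-d/2}\exp\frac{2\omega\langle x,y\rangle-\omega^2(|x|^2+|y|^2)}{2s(1-\omega^2)}.$$

By (10), the whole algorithm then takes a number of arithmetic operations and payoff evaluations that is polynomial in $N$, $M$ and $d$.

The repeated use of the equations in (9) is necessary. With $\ell$ fixed, the estimate stays near zero until $M$ is exponential in $d$.

**Proposition 4.** *Let $X=W$, and let the $x_j$ be i.i.d. with law $\mu_s$. For every $\alpha>0$ and all responses in $[0,1]$,*

$$\mathbb E\|\hat f\|_1\le3M^2e^{-\omega d/16}.$$

**Proof.** Put $D=e^{\omega d/4}$. We have $\Gamma(x,x)\ge e^{\omega|x|^2/2s}$. By the chi-square tail bound, all $\Gamma(x_j,x_j)\ge D$, except with probability at most $Me^{-d/16}$.

The off-diagonal entries are positive and have mean $1$. Their sum is therefore at most $D/2$, except with probability at most $2M(M-1)/D$.

Outside these two events, the row of (10) with the largest $|c_j|$ gives $\max_j|c_j|\le2/D$. Since $\int\Gamma(x,x_j)\mu_s(dx)=1$, it follows that $\|\hat f\|_1\le2M/D$. In all cases $\|\hat f\|_1\le1$. Add the three contributions. □

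### 5.2 Contracts that need many paths

Let $s=t_{N-1}$ and $t=t_N$. In one dimension, put

$$\chi(y)=e^{2\pi i\Psi(y/\sqrt t)},\qquad\beta=\|P\chi\|_2^2 .$$

Under $\mu_t$, the variable $\chi$ is uniform on the unit circle. Gaussian convolution is injective and $\chi$ is not constant, so $0<\beta<1$. The Gaussian Poincaré inequality also gives $\beta\ge1-2\pi(t-s)/t$.

**Proposition 5.** *Let $X=W$ and $\varepsilon\le\frac14$. Suppose that a procedure as in the definition of $M^*$ prices all contracts within $\varepsilon$ from $M$ paths. Then $M\ge1/(8\varepsilon)$, and*

$$M\ge\varepsilon\binom dj^{1/2}\qquad\text{whenever }1\le j\le d\text{ and }\beta^j\ge44\varepsilon.$$

**Proof.** Compare the zero contract with one that pays only $1_B$ at maturity, where $\mu_t(B)=4\varepsilon$. Truncate $\hat V$ to $[0,4\varepsilon]$. Its means under the two contracts differ by at least $2\varepsilon$, while the data differ with probability at most $4\varepsilon M$. Hence $2\varepsilon\le16\varepsilon^2M$, which is the first bound.

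For the second bound, truncate $\hat V$ to $[0,1]$ instead. Given a function $G$, let $\Phi_{N-1}=\frac12$ and $\Phi_N=\frac12(1+\sin G)$, and let all earlier payoffs vanish. The price is

$$V(G)=\tfrac12+\tfrac12\int(P\sin G)^+d\mu_s .$$

Let $Y_1,\dots,Y_M$ be the terminal states of the paths. Let $v$ be the mean output of the procedure when the values $G(Y_i)$ are replaced by independent standard normal variables. We compare $v$ with two random choices of $G$.

First let $G$ take independent standard normal values on the cubes of a grid. As the mesh tends to zero, the $Y_i$ lie in distinct cubes with probability tending to one. Also $\mathbb E(P\sin G(x))^2$ is at most the largest transition probability of a cube, so $\mathbb EV(G)\to\frac12$. Therefore

$$v\le\tfrac12+\varepsilon.\tag{11}$$

Next put $D=\binom dj$ and $\chi_S(y)=\prod_{i\in S}\chi(y_i)$. With independent standard normal coefficients, let

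$$G=D^{-1/2}\sum_{|S|=j}\big(\theta_S\operatorname{Re}\chi_S+\theta_S'\operatorname{Im}\chi_S\big).$$

Each $G(y)$ is standard normal. Fix $x$, and write $F=P\sin G(x)$ and $H=PG(x)$. Gaussian integration by parts gives $\mathbb E[FH]=e^{-1/2}\mathbb EH^2$, so $\mathbb EF^2\ge\mathbb EH^2/e$ by Cauchy-Schwarz. Since $F$ is symmetric and $|F|\le1$, we have $\mathbb EF^+\ge\frac12\mathbb EF^2$. The $\mu_s$-integral of $\mathbb EH^2$ is $\beta^j$. Thus

$$\mathbb E\hat V\ge\mathbb EV(G)-\varepsilon\ge\tfrac12+\frac{\beta^j}{4e}-\varepsilon\ge\tfrac12+3\varepsilon.\tag{12}$$

Given the paths, $(G(Y_i))_i$ is Gaussian with a covariance matrix $R$ whose diagonal is $1$. The $\chi_S$ are orthonormal, so the off-diagonal entries have second moment at most $1/D$. Hence $\mathbb E\|R-I\|_{HS}\le M/\sqrt D$.

The total variation distance between $N(0,R)$ and $N(0,I)$ is at most $2\|R-I\|_{HS}$. This is trivial if the norm exceeds $\frac12$. Otherwise the relative entropy is at most $\frac12\|R-I\|_{HS}^2$, and Pinsker's inequality applies. So $|\mathbb E\hat V-v|\le2M/\sqrt D$. Together with (11) and (12), this gives $M\ge\varepsilon\sqrt D$. □

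For the dates $t_k=k/N$ we have $\beta\ge1-2\pi/N$. At fixed small $\varepsilon$, the power of $d$ must therefore grow at least linearly in $N$.

**Theorem 3.** *Fix $L\ge0$, $\kappa\ge1$ and $N\ge2$ exercise dates. There are $c,C,\varepsilon_0>0$, depending only on these, such that for all $d\ge1$ and all $\varepsilon=e^{-m}\le\varepsilon_0$,*

$$(2+d/m)^{cm}\le M^*(\varepsilon,d)\le(2+d/m)^{Cm}.$$

**Proof.** The upper bound follows from Theorem 2(b) and (6).

For the lower bound, take $X=W$. If $d<2m$, the bound $M^*\ge e^m/8$ suffices. If $d\ge2m$, let

$$j=\lfloor c_1m\rfloor,\qquad c_1=\min\Big(1,\frac1{2\log(1/\beta)}\Big).$$

For small $\varepsilon_0$, we have $j\ge c_1m/2$ and $\beta^j\ge\sqrt\varepsilon\ge44\varepsilon$. Multiplying the two bounds of Proposition 5 gives

$$8(M^*)^2\ge\binom dj^{1/2}\ge(d/m)^{j/2}\ge(2+d/m)^{j/4}.$$

The factor $8$ is absorbed by decreasing $\varepsilon_0$. □

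## 6 Conclusions

Under (A1) and (A2), with fixed dates and bounded payoffs, the pricing equation removes the exponential dependence on $d$ from the number of paths. At fixed accuracy the number is polynomial in $d$, with a degree of order $\log(1/\varepsilon)$. No method that sees the payoff only along independent paths has a smaller order of degree.

For two dates and accuracy $\varepsilon=d^{-5}$, an exercise rule can be found from $d^{O(\log d)}$ paths when the equation is known. By Proposition 1, $d^{\Omega(d)}$ paths are needed in the worst case when it is not. Neither the kernel nor the smoothing parameter has to be adapted to the contract, which was the aim of [11].

Three limitations remain. The constants are crude, and for general volatility the exponent $\gamma$ is far above the linear dependence on $N$ in the lower bound. Degenerate models, such as Heston's, are not covered. Finally, the running time is controlled here only for the Black-Scholes model. Whether the kernel of $(PP^*)^\ell$ can be approximated in quasi-polynomial time under (A1) and (A2) alone is open.
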